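# Estimating a mean matrix with many responses: the sharp oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Gaussian multivariate linear model with a fixed number of responses, multiple affine shrinkage attains the risk of its oracle asymptotically. This paper determines what can be attained when the number of responses grows in proportion to the dimensions of a fixed number of orthogonal submodel components. The error variance is known, or is estimated from a nonempty residual space. Among risk bounds that are sums over the singular values of the components, there is an asymptotically least one that an estimator can satisfy at every mean matrix. It is the risk formula of optimal singular value shrinkage at fixed rank, which is shown to hold as an upper bound without any restriction on rank or signal strength. The best constants in the oracle inequalities follow. For square components, they are $9/4$ for the affine shrinkage oracle and $2$ for the rank reduction oracle. No estimator achieves smaller constants.

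**Keywords** Affine shrinkage · Rank reduction · Oracle inequality · Minimax lower bound · Matrix denoising

## 1 Introduction

The data form an $n\times q$ matrix

$$Y=M+E. \tag{1}$$

The columns of $M$ lie in a known subspace of dimension $p$, and the entries of $E$ are independent $N(0,\sigma^2)$ variables. We take $\sigma^2$ as known until Sect. 5.3. A chain of nested submodels splits the projection onto the subspace into mutually orthogonal projections $P_1,\dots,P_s$, of ranks $t_1,\dots,t_s$. Write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. An estimator $\hat M$ has risk $R(\hat M,M)=p^{-1}\mathrm E|\hat M-M|^2$.

Let $\tau_k=\sigma^2t_k/p$, and let $w_{k1},\dots,w_{kq}$ be the eigenvalues of $p^{-1}M'P_kM$. Beran (2008) studied the candidate estimators $\sum_kP_kYA_k$. Their smallest risks, over all $q\times q$ matrices $A_k$ and over orthogonal projections $A_k$, are

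$$R_{\rm sym}(M)=\sum_{k,j}\frac{\tau_kw_{kj}}{\tau_k+w_{kj}},\qquad R_{\rm pro}(M)=\sum_{k,j}\min\{\tau_k,w_{kj}\}. \tag{2}$$

His adaptive estimators attain these oracle risks to within $o(1)$ when $q$ and $s$ are fixed and $p^{-1}|M|^2$ is bounded. We ask how much of this conclusion can be extended, by any estimator, to the regime

$$p\to\infty,\qquad s\text{ fixed},\qquad q/t_k\to\gamma_k\in(0,\infty). \tag{3}$$

*The least separable bound.* Both risks in (2) are *separable*: each singular value of each $P_kM$ contributes a term that does not depend on the others. Define

$$r_{T,Q}(w)=w-\frac{(w^2-TQ)_+^2}{w(w+T)(w+Q)},\qquad r_{T,Q}(0)=0. \tag{4}$$

Theorem 4 shows that, under (3), one estimator satisfies

$$R(\hat M,M)\le(1+o(1))\sum_{k,j}\tau_k\,r_{1,\gamma_k}(w_{kj}/\tau_k)+o(1) \tag{5}$$

uniformly over all $M$ in the model. It also gives the matching lower bound. If any $r_{1,\gamma_k}$ is decreased at a single positive argument, then no estimator satisfies (5), even when the additive remainder is enlarged to $o(q)$.

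*Sharp oracle constants.* Let $\gamma=\max_k\gamma_k$. It follows that the smallest constants $C$ for which some estimator has risk at most $(C+o(1))R_{\rm sym}(M)+o(1)$, or at most $(C+o(1))R_{\rm pro}(M)+o(1)$, uniformly in $M$, are

$$C_{\rm sym}(\gamma)=1+\gamma+\gamma\sup_{w\ge\sqrt\gamma}\frac{(2-\gamma)w^2-\gamma}{w^2(w+\gamma)},\qquad C_{\rm pro}(\gamma)=1+\gamma. \tag{6}$$

In particular, $C_{\rm sym}(1)=9/4$, and the two constants coincide exactly when $\gamma\ge2$. Both tend to Beran's constant $1$ as $\gamma\to0$.

*Earlier work.* Matsuda (2022) bounded the excess of the Efron–Morris risk over the affine oracle risk by $2q(q+1)\sigma^2/p$ for one component. Under (3), this is of the same order as the least squares risk. Multiplicative bounds of projection type, with constants that are not sharp, go back to Candès and Plan (2011) and Bunea et al. (2011). Donoho and Gavish (2014) found the minimax risk of soft thresholding under a proportional rank constraint.

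The function (4) is the limiting loss per singular value of the optimal shrinker when the rank is *fixed* (Shabalin and Nobel 2013; Gavish and Donoho 2017). Pourkamali et al. (2023) treat sublinear rank in the symmetric model. Gavish and Donoho (2014) conjectured that those conclusions of the fixed rank theory which do not refer to the rank remain essentially correct in more complicated models. At proportional rank, the singular values interact. The optimal risk is then an implicit nonlinear functional of the signal spectrum (Bun et al. 2016; Troiani et al. 2022; Pourkamali and Macris 2024).

The main new step here is Theorem 2: for every spectrum and aspect ratio, this functional is at most the fixed rank formula. Section 2 describes the functional, Sect. 3 proves the inequality, and Sect. 4 constructs the estimator. Section 5 derives (5), its converse, and (6).

## 2 Oracle estimators

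### 2.1 A canonical component

Express $P_kY$ in an orthonormal basis for the range of $P_k$, divide by $\sigma\sqrt{t_k}$, and transpose if necessary. With $t=t_k$, this gives a problem of the form

$$Y=M+Z\in\mathbb R^{m_1\times m_2},\qquad m_1\ge m_2,\quad m_1/t\to T,\quad m_2/t\to Q>0, \tag{7}$$

where the entries of $Z$ are independent $N(0,1/t)$ variables. Sections 2–4 concern (7), with loss $|\hat M-M|^2$. Put $a=T-Q$, $y_+=\sqrt T+\sqrt Q$, and $r=r_{T,Q}$. Let $w_j$ be the squared singular values of $M$, let $y_j$ be the singular values of $Y$, and set

$$N_t=t^{-1}\sum_j\delta_{w_j},\qquad \nu_t=t^{-1}\sum_j\delta_{y_j},\qquad S(M)=\sum_jr(w_j).$$

We use the following results of Dozier and Silverstein (2007a,b), restated for singular values. Suppose that $N_t$ converges weakly to a measure $N$ of mass $Q$ on $[0,\infty)$. Then $\nu_t$ converges weakly, in probability, to a nonrandom measure $\nu$ without atoms. For $\operatorname{Im}y>0$, the functions

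$$\beta=y-\int\frac{y\,\nu(dz)}{y^2-z^2},\qquad\tilde\beta=\beta-\frac ay,\qquad\zeta=\beta\tilde\beta$$

satisfy the equivalent equations

$$y=\beta+\int\frac{\beta\,N(dw)}{\zeta-w},\qquad y=\tilde\beta+\frac a\beta+\int\frac{\tilde\beta\,N(dw)}{\zeta-w}. \tag{8}$$

They extend continuously to real $y>0$. The density of $\nu$ is $2V/\pi$, where $V(y)=\operatorname{Im}\beta(y)$, and (8) holds wherever $V(y)>0$. When $N=Q\delta_0$, this is the Marchenko–Pastur law, with $4V^2=(2T+2Q-y^2-a^2/y^2)_+$.

At a point where $v=V(y)>0$, write

$$\beta=x+iv,\quad\tilde\beta=\tilde x+iv,\quad b=|\beta|^2,\quad\tilde b=|\tilde\beta|^2,\quad u=x+\tilde x,\quad c=x-\tilde x=a/y,$$

$$D(w)=|\zeta-w|^2=(b+w)(\tilde b+w)-u^2w,\qquad\mu_i=\int\frac{w^i}{D(w)}\,dN\quad(i=0,1).$$

As in Biane's (1997) treatment of semicircular noise, we take imaginary and real parts in (8). This gives

$$b\mu_0+\mu_1=1,\qquad a/b+\tilde b\mu_0+\mu_1=1,\qquad y=u(1-\mu_1). \tag{9}$$

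Consequently,

$$u>0,\qquad b-\tilde b=uc=\frac a{b\mu_0}\ge a,\qquad x\ge\sqrt a. \tag{10}$$

By (8), (9) and Cauchy–Schwarz, $|y-\beta|^2\le Q$ and $|y-\tilde\beta|^2\le T$. Hence $V\le\sqrt Q$, and $V$ vanishes near zero if $a>0$.

### 2.2 Oracle singular value shrinkage

Let $\mathcal F$ be the class of odd, smooth, compactly supported functions. For $f\in\mathcal F$, obtain $f(Y)$ by applying $f$ to the singular values of $Y$. This map is Lipschitz in both matrix norms, with constants depending only on $f$. The candidate estimator $Y-f(Y)$ has risk $R(f,M)=\mathrm E|Z-f(Y)|^2$. Stein's unbiased estimate of this risk (see Candès et al. 2013) is

$$\hat R(f)=\frac{m_1m_2}t+\sum_jf(y_j)^2-\frac2t\left[\sum_j\Big\{f'(y_j)+(m_1-m_2)\frac{f(y_j)}{y_j}\Big\}+\sum_{i\ne j}\frac{y_if(y_i)-y_jf(y_j)}{y_i^2-y_j^2}\right]. \tag{11}$$

Fix a sequence $f_1,f_2,\dots$ in $\mathcal F$ that is uniformly dense in $C_0(0,\infty)$. Let $B(M)$ be the Bayes risk for the uniform prior on matrices with the same singular values as $M$.

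The formula in the next theorem is that of Troiani et al. (2022) and Pourkamali and Macris (2024). We prove it in the generality needed later.

**Theorem 1** *Suppose that $N_t\to N$ weakly. Then*

$$\inf_i\lim_{t}t^{-1}R(f_i,M)=\lim_tt^{-1}B(M)=\mathcal R(N),$$

*where $\mathcal R(N)=TQ-J(N)$ and, with $\psi(y)=2y-u$,*

$$J(N)=\int\psi^2d\nu=a^2\int y^{-2}d\nu+\frac8{3\pi}\int_0^\infty V^3dy. \tag{12}$$

*The term containing $a^2$ is omitted when $a=0$.*

*Proof* Put $h=y-\operatorname{Re}\beta$, so that $\psi=a/y+2h$. This function is bounded on $\{V>0\}$. Antisymmetry of the Hilbert transform gives

$$\iint\frac{yf(y)-zf(z)}{y^2-z^2}\,\nu(dy)\nu(dz)=2\int fh\,d\nu. \tag{13}$$

Thus (11) implies

$$t^{-1}R(f,M)\to TQ+\int(f^2-2f\psi)\,d\nu. \tag{14}$$

The infimum over the $f_i$ is $TQ-\int\psi^2d\nu$.

If $a>0$, then (13) also applies with $f(y)=1/y$ on the support of $\nu$, and gives $\int(h/y)\,d\nu=0$. Next, $y-\beta$ is the Cauchy transform of a bounded integrable density, so it belongs to the Hardy space $H^3$ and its cube integrates to zero over the real line. Taking imaginary parts gives $3\int h^2V=\int V^3$. These two facts prove (12).

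It remains to evaluate $B(M)$. By equivariance, $\mathrm E(Z\mid Y)$ is diagonal in the singular vectors of $Y$. Call its entries $\psi_j$. Then

$$B(M)=\mathrm E|Z|^2-\mathrm E\sum_j\psi_j^2.$$

The $\psi_j$ have three properties.

- They are bounded in modulus by $\mathrm E(\|Z\|\mid Y)$, which converges in $L_2$ to $y_+$.
- The values $y_j-\psi_j$ are ordered as the $y_j$. Indeed, the posterior mean is the gradient of a convex function. Apply its monotonicity to $Y$ and to $Y$ with two singular values exchanged.
- For each $i$, $t^{-1}\sum_j\psi_jf_i(y_j)\to\int\psi f_i\,d\nu$ in $L_1$. Indeed, (14) and Gaussian concentration of $|Z|$, $|f_i(Y)|$ and $|Z-f_i(Y)|$ give this $L_1$ limit for $t^{-1}\operatorname{tr}Z'f_i(Y)$. Now condition on $Y$.

Pass to a subsequence along which these limits, and $\nu_t\to\nu$, hold almost surely. Interpolate $y_j\mapsto y_j-\psi_j$ by a nondecreasing function within bounded distance of the identity. By Helly's theorem, these functions have subsequential limits, with convergence at all continuity points of the limit. Since $\nu$ has no atoms, the third property identifies every limit as $y-\psi(y)$ almost everywhere under $\nu$. Hence $t^{-1}\sum_j\psi_j^2\to\int\psi^2d\nu$. The first property supplies uniform integrability. □

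## 3 A separable bound on the oracle risk

The proof follows the points at which $V$ crosses a given level. Section 3.1 locates $\beta$ and $\tilde\beta$ at such points. Section 3.2 then shows that the risk per singular value, or more exactly an upper bound for it, can only increase as the signal spectrum is diluted with zeros.

### 3.1 Crossing points

Assume throughout this subsection that $a>0$.

**Lemma 1** *If $y_1<y_2$ and $V(y_1)=V(y_2)=v>0$, then $x_1\le x_2$ and $\tilde x_1<\tilde x_2$.*

*Proof* Since $c_2<c_1$, the first assertion implies the second. Suppose that $x_2<x_1$. Subtracting the first equation in (8) at the two points gives

$$y_2-y_1=(1-h_1)(x_2-x_1)-h_0(\tilde x_2-\tilde x_1),$$

$$h_0=\int\frac{\beta_1\beta_2\,dN}{(\zeta_1-w)(\zeta_2-w)},\qquad h_1=\int\frac{w\,dN}{(\zeta_1-w)(\zeta_2-w)}.$$

By (9) and Cauchy–Schwarz, $|h_0|+|h_1|\le1$. Positivity of $y_2-y_1$ therefore requires $|\tilde x_2-\tilde x_1|>x_1-x_2$. Because $c_2<c_1$, this means that $\tilde x_2-\tilde x_1>x_1-x_2$, that is, $u_2>u_1$.

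Suppose first that $\tilde x_1+\tilde x_2\le0$. Then $\tilde b_2\le\tilde b_1$ and $b_2<b_1$. The quantity

$$\frac{D(w)}{b+w}=\tilde b+w-\frac{u^2w}{b+w}$$

is no larger at $y_2$ than at $y_1$, and is strictly smaller for $w>0$. By (9), its reciprocal has $N$-integral one at both points. Hence $N=Q\delta_0$. But then (9) gives $b_1=b_2=T$, a contradiction.

Suppose next that $\tilde x_1+\tilde x_2>0$. Then $u_1u_2-c_1c_2=2(x_1\tilde x_2+x_2\tilde x_1)>0$. By (8), $c\beta=a\{1+\int(\zeta-w)^{-1}dN\}^{-1}$. Cauchy–Schwarz and (10) yield

$$|c_1\beta_1-c_2\beta_2|\le\Big(\frac{c_1c_2}{u_1u_2}\Big)^{1/2}|\zeta_2-\zeta_1|\le|\zeta_2-\zeta_1|. \tag{15}$$

On the other hand, $\zeta+c\beta=\beta^2$, so

$$c_1\beta_1-c_2\beta_2=(\zeta_2-\zeta_1)+(x_1-x_2)(\beta_1+\beta_2).$$

Both summands lie in the open first quadrant. For the first, the imaginary part is $v(u_2-u_1)$, and the real part $x_2(\tilde x_2-\tilde x_1)-\tilde x_1(x_1-x_2)$ is positive because $x_2>\max\{\tilde x_1,0\}$. This contradicts (15). □

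Put $\kappa=a(1+\int y^{-2}d\nu)$. As $y\to0$, we have $\beta/y\to\kappa/a$ and $\zeta\to-\kappa$. Thus (8) shows that $\kappa$ is the unique positive root of

$$\frac a\kappa+\int\frac{dN}{\kappa+w}=1. \tag{16}$$

The first term in (12) is $a(\kappa-a)$. Define nonnegative numbers $e$ and $\Delta$ by

$$e=T-\kappa=\int\frac{w\,dN}{\kappa+w},\qquad\frac a{a+\Delta}=1-\int\frac{w\,dN}{(\kappa+w)^2}=\frac a\kappa+\int\frac{\kappa\,dN}{(\kappa+w)^2}. \tag{17}$$

Let $\chi(z)=8z/\{5(1+z)\}$ for $0\le z\le1$.

**Lemma 2** *We have $\Delta\le Q-e$ and $\Delta\le e\sqrt{a/T}$. At every point where $V>0$, we have $b\ge\kappa$. If also $\tilde x<0$, then*

$$\tilde b\le Q-e-\Delta\,\chi\big(|\tilde x|/|\tilde\beta|\big). \tag{18}$$

*Proof* Put $Q_0=Q-e=\int\kappa(\kappa+w)^{-1}dN$ and $I=\int\kappa^2(\kappa+w)^{-2}dN$. By (17), $\Delta=a(Q_0-I)/(a+I)\le Q_0$. Since $I\ge Q_0^2/Q$ and $(aQ+Q_0^2)^2\ge aTQ_0^2$,

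$$\Delta\le\frac{aQ_0e}{aQ+Q_0^2}\le e\sqrt{a/T}.$$

Because $D\le(b+w)(\tilde b+w)$, the second equation in (9) gives $a/b+\int(b+w)^{-1}dN\le1$. Hence $b\ge\kappa$, by (16).

We next show that

$$b-\kappa\le u^2\mu_1. \tag{19}$$

Let $K=b-u^2\mu_1$, which we may assume positive, and let $\bar w=\mu_1/\mu_0$. By (9) and (10), $\mu_0=1/(b+\bar w)$ and $b-\tilde b=a(b+\bar w)/b$. The function $D(w)/(K+w)$ is convex for $w\ge0$. Jensen's inequality for the measure $dN/D$ gives

$$\int\frac{dN}{K+w}\ge\frac{\mu_0D(\bar w)}{K+\bar w}=1-\frac{b-\tilde b}{K+\bar w}\ge1-\frac aK.$$

Thus $K\le\kappa$, which is (19).

Now suppose that $\tilde x=-\ell<0$. Put $\delta=b-\kappa$ and $g=Q-e-\tilde b$. Then $g+\delta=b-\tilde b-a=uc\mu_1$ and $c=u+2\ell$. So (19) becomes

$$0\le2\ell\delta\le ug. \tag{20}$$

In particular, $\tilde b\le\kappa$. Also $-\operatorname{Re}\zeta=x\ell+v^2\ge\tilde b$. Comparing coefficients of powers of $w$ now shows that $\kappa D(w)\ge\tilde b(\kappa+w)^2$. From (17) and (10),

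$$\frac1{a+\Delta}\ge\frac1\kappa+\frac{\tilde b}{b(b-\tilde b)}.$$

The reciprocal of the right side is a concave function of $\kappa$. At $\kappa=b$ it has value $b-\tilde b$ and derivative $(1-\tilde b/b)^2$. Its tangent there, together with (20), gives

$$\Delta\le g+\delta-\delta(1-\tilde b/b)^2\le g\Big(1+\frac{u\tilde b}{\ell b}\Big).$$

Let $z=\ell/|\tilde\beta|$. Then $b=\tilde b+u^2+2u\ell\ge2u|\tilde\beta|(1+z)$. Hence

$$\Delta\le g\Big(1+\frac1{2z(1+z)}\Big)\le\frac g{\chi(z)},$$

where the last step amounts to $(3z+1)(z-1)\le0$. This proves (18). □

### 3.2 The bound and its sharpness

**Theorem 2** *Let $T\ge Q>0$. For every measure $N$ of mass $Q$ on $[0,\infty)$,*

$$\mathcal R(N)\le\int r_{T,Q}\,dN. \tag{21}$$

*For every $w>0$,*

$$\lim_{\eta\downarrow0}\eta^{-1}\mathcal R\big((Q-\eta)\delta_0+\eta\delta_w\big)=r_{T,Q}(w). \tag{22}$$

*Proof* Theorem 1 gives $\mathcal R(Q\delta_0)=0$, so assume that $N\ne Q\delta_0$. Steps 1–4 treat $a>0$.

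*Step 1: dilution and level sets.* For $0\le\eta\le1$, let $N^\eta=(1-\eta)Q\delta_0+\eta N$. Quantities from Sects. 2.1 and 3.1 now refer to $N^\eta$, and a dot denotes a derivative in $\eta$. For $v>0$, set

$$F(y)=\pi\nu(y,\infty)+2vy,\qquad\mathcal E(v)=\sup_{0\le y_1\le y_2}\{F(y_1)-F(y_2)\},$$

$$J_*(\eta)=a(\kappa-a)+\frac8\pi\int_0^{\sqrt Q}v\,\mathcal E(v)\,dv.$$

Since $F'=2(v-V)$, we have $\mathcal E(v)\le2\int(V-v)_+dy$. By (12), $J_*(\eta)\le J(N^\eta)$. Equality holds at $\eta=0$, where $V$ is unimodal, so $J_*(0)=TQ$.

By interlacing of singular values, $\nu(y,\infty)$ is $Q$-Lipschitz in $\eta$. Hence $\mathcal E(v)$ and $J_*$ are Lipschitz in $\eta$. We will show that

$$J_*-\eta\dot J_*\le TQ\quad\text{for almost every }\eta,\qquad\dot J_*(0)=-\int r\,dN. \tag{23}$$

The first assertion makes $\{TQ-J_*(\eta)\}/\eta$ nonincreasing. Comparing $\eta=1$ with $\eta\downarrow0$ then gives (21).

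*Step 2: the derivative at one level.* With arguments of logarithms in $(0,2\pi)$, let

$$L=\int\log\frac{\beta\tilde\beta-w}{1+w}\,dN^\eta+a\log\beta-a\log y+(y-\beta)(y-\tilde\beta).$$

Equations (8) say that $L$ is stationary in $\beta$ and $\tilde\beta$. Hence $dL/dy=2(y-\beta)$. It follows that $\operatorname{Im}L=\int\arg(y^2-z^2)\,\nu(dz)$, because the two sides have the same gradient and both equal $\pi Q$ on the imaginary axis. At a real point where $V>0$, therefore, $\operatorname{Im}L=\pi\nu(y,\infty)$. If $V(y)=v$, this reads

$$F(y)=\int\arg(\zeta-w)\,dN^\eta+a\arg\beta+vu. \tag{24}$$

For $0\le\eta<1$, the solution of (8) is smooth in $(y,\eta)$ near such a point. To see this, write the Jacobian in $(\beta,\tilde\beta)$ as the identity minus a matrix. By (9), that matrix has absolute row sums at most one. For $0<\eta<1$, the sums are strictly less than one, since $\operatorname{Im}\zeta>0$ and $N^\eta$ has at least two support points. For $\eta=0$, the determinant is $1-TQ/\zeta^2\ne0$. The implicit function theorem thus supplies a smooth local solution. It agrees with $(\beta,\tilde\beta)$ by local uniqueness and continuity in $(y,\eta)$ for $\operatorname{Im}y>0$.

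By stationarity of $L$, we have $\dot F(y)=\int\arg(\zeta-w)\,d(N-Q\delta_0)$. Together with (24), this gives

$$F-\eta\dot F=(T\arg\beta+vx)+(Q\arg\tilde\beta+v\tilde x).$$

The signal measure has disappeared from the right side, and $\beta$ and $\tilde\beta$ have separated.

Suppose that $\mathcal E(v)$ is differentiable at $\eta\in(0,1)$. If $\mathcal E(v)=0$, then its derivative is zero. Otherwise the supremum is attained at points $0<y_1<y_2$ with $V(y_1)=V(y_2)=v$. The function $F(y_1)-F(y_2)$ of $\eta$ touches $\mathcal E(v)$ from below, so the two derivatives agree. Hence

$$\mathcal E-\eta\dot{\mathcal E}=v\int_{x_1}^{x_2}\Big(\frac T{\xi^2+v^2}-1\Big)d\xi+v\int_{\tilde x_1}^{\tilde x_2}\Big(\frac Q{\xi^2+v^2}-1\Big)d\xi. \tag{25}$$

*Step 3: integration over levels.* By Lemma 1, both integrals in (25) run from left to right. We may therefore discard the parts where the integrands are negative. Put $\varrho=\xi^2+v^2$ and $\cos\theta=|\xi|/\sqrt\varrho$, with $0\le\theta\le\pi/2$. By Lemma 2 and (10), what remains of the first segment lies in

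$$\{\xi>0,\ \kappa\le\varrho\le T,\ \cos\theta\ge\sqrt{a/T}\}.$$

What remains of the second lies in

$$\{\xi\ge0,\ \varrho\le Q\}\ \cup\ \{\xi<0,\ \varrho\le Q-e-\Delta\chi(\cos\theta)\}.$$

Here we used (18) at the left endpoint, and the fact that $\varrho$ and $\cos\theta$ both decrease as a negative $\xi$ increases.

In each quadrant, $(8/\pi)v^2\,d\xi\,dv=\varrho\,d\varrho\,\Pi(d\theta)$, where $\Pi(d\theta)=(4/\pi)\sin^2\theta\,d\theta$ is a probability measure. Let

$$H(z)=\Pi(\cos\theta\le z)=\frac4\pi\int_0^z\sqrt{1-\xi^2}\,d\xi,\qquad\bar\chi=\int\chi(\cos\theta)\,d\Pi=\frac85\Big(\frac4\pi-1\Big)>0.43.$$

Integrating over the two regions gives

$$\begin{aligned}\frac8\pi\int v(\mathcal E-\eta\dot{\mathcal E})\,dv&\le\frac{e^2}2\{1-H(\sqrt{a/T})\}+Q^2-\frac12\int\{e+\Delta\chi(\cos\theta)\}^2d\Pi\\&\le Q^2-e\Delta\Big\{\frac{H(z)}{2z}+\bar\chi+\frac{\bar\chi^2z}2\Big\},\end{aligned} \tag{26}$$

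where $z=\Delta/e\le\sqrt{a/T}$, by Lemma 2.

The last expression in braces is concave on $(0,1]$, because $H(z)/z=(4/\pi)\int_0^1(1-z^2\xi^2)^{1/2}d\xi$. Its endpoint values, $2/\pi+\bar\chi$ and $(1+\bar\chi)^2/2$, both exceed one. So (26) is at most $Q^2-e\Delta$.

Differentiating the first equation in (17) gives $\eta\dot\kappa=-e(a+\Delta)/a$. Therefore

$$a(\kappa-a)-\eta a\dot\kappa=aQ+e\Delta.$$

The two contributions to $J_*-\eta\dot J_*$ total at most $Q^2+aQ=TQ$. This is the first assertion in (23).

*Step 4: the derivative at zero.* When $\eta=0$, (9) gives $b=T$ and $\tilde b=Q$. At the level $v=\sqrt Q\sin(\phi/2)$, with $0<\phi<\pi$, the maximizing pair $(y_1,y_2)$ is unique. It has $\beta_1=\beta_2$, $\tilde\beta_2=\sqrt Q\,\mathrm e^{i\phi/2}$ and $\tilde\beta_1=-\sqrt Q\,\mathrm e^{-i\phi/2}$. Direct multiplication gives

$$(\zeta_1-w)\overline{(\zeta_2-w)}=Q(T+w)\{\rho(w)-\mathrm e^{-i\phi}\},\qquad\rho(w)=\frac{w(w+Q)}{Q(w+T)}.$$

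As $\eta\downarrow0$, $F$ converges uniformly, so maximizing pairs converge to this pair. The smoothness established in Step 2 yields

$$\dot{\mathcal E}(v)\big|_{\eta=0}=\int\arg\{\rho(w)-\mathrm e^{-i\phi}\}\,d(N-Q\delta_0).$$

The logarithmic series shows that

$$\frac2\pi\int_0^\pi\arg(\rho-\mathrm e^{-i\phi})\sin\phi\,d\phi=2-k(\rho),\qquad k(\rho)=\begin{cases}\rho,&\rho\le1,\\2-1/\rho,&\rho\ge1.\end{cases}$$

Also $\dot\kappa(0)=-\int w(T+w)^{-1}dN$. By dominated convergence,

$$-\dot J_*(0)=\int\Big\{\frac{aw}{T+w}+Qk(\rho(w))\Big\}dN.$$

Now $\rho(w)\le1$ exactly when $w^2\le TQ$, and the integrand is then $w$. For $w^2\ge TQ$, it is

$$T+Q-\frac{TQ}w-\frac{a^2w}{(w+T)(w+Q)}. \tag{27}$$

In both cases it equals $r(w)$. This completes (23) and proves (21) for $a>0$.

For $a=0$, append rows of pure noise to $Y$ and apply a random rotation on the left. Any estimator for the enlarged problem yields one for the original problem, with no greater Bayes risk. Theorem 1 therefore gives $\mathcal R(N)\le\int r_{Q+a',Q}\,dN$ for every $a'>0$. Let $a'\downarrow0$.

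*Step 5: sharpness.* Let $a\ge0$ and $N=(Q-\eta)\delta_0+\eta\delta_w$. The support of $\nu$ lies in $[0,y_++\sqrt w]$, and $\nu(y_+,\infty)\le\eta$ by interlacing. Put $d=y-\psi$. By (9), $d/y=\mu_1/(1-\mu_1)\ge0$. We have $\int y^2d\nu=TQ+\eta w$, while (13) gives $\int y\psi\,d\nu=TQ$. Hence

$$\int yd\,d\nu=\eta w,\qquad\mathcal R(N)=\eta w-\int d^2d\nu. \tag{28}$$

Let $\eta\to0$, and take any points with $V>0$ along which $d/y$ is bounded away from zero. Since $\mu_1=\eta w/|\zeta-w|^2\le1$, we have $\zeta\to w$ and $\eta/(\zeta-w)\to0$. By (8), $y/\beta\to1+Q/w$ and $y/\tilde\beta\to1+T/w$. Thus

$$y^2\to\frac{(w+T)(w+Q)}w,\qquad\frac dy\to\frac{w^2-TQ}{(w+T)(w+Q)}.$$

This forces $w^2>TQ$, $\lim y>y_+$, and $d^2\to w-r(w)$.

Consequently, on $\{V>0\}$, we have $d/y\to0$ uniformly for $y\le y_+$, and $d^2\le w-r(w)+o(1)$ uniformly for $y>y_+$. So $\int d^2d\nu\le\eta\{w-r(w)+o(1)\}$. With (28) and (21), this proves (22). □

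*Remark 1* Theorem 2 says that $\mathcal R$ lies below its tangent at the zero signal. This does not follow from concavity, because $\mathcal R$ need not be concave. Take $a=1$ and $N=Q\mu$, where $\mu$ has a bounded density on $[1,2]$, and let $Q\to0$. The first equation in (9) gives $V=O(Q)$. By (12) and (16),

$$J(N)=Q\int\frac{d\mu}{1+w}+Q^2\int\frac{d\mu}{1+w}\int\frac{w\,d\mu}{(1+w)^2}+O(Q^3).$$

The coefficient of $Q^2$ is neither convex nor concave in $\mu$.

## 4 Adaptive estimators

Theorems 1 and 2 control risk to within $o(t)$. To obtain the remainder in (5), we add one candidate for the case $S(M)=o(t)$. Note that $r(w)/\min\{w,1\}$ is bounded above and away from zero.

### 4.1 Signals of small effective rank

We use the following rank one result (Shabalin and Nobel 2013; Gavish and Donoho 2017). Let $d_*(y)=y^{-1}\{(y^2-T-Q)^2-4TQ\}^{1/2}$ for $y>y_+$, and let $d_*(y)=0$ otherwise. Suppose that $d$ is continuous and vanishes on a neighborhood of $[0,y_+]$. If $M$ has a single nonzero singular value $\sqrt w$, then $|d(Y)-M|^2$ converges in probability to

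$$\varphi(w)=r(w)+1\{w^2>TQ\}\,(d-d_*)^2\Big(\sqrt{(w+T)(w+Q)/w}\Big). \tag{29}$$

The passage to rank $o(t)$ below uses a familiar net argument; compare Huang (2018).

**Lemma 3** *For every $\epsilon>0$ there is $f_0\in\mathcal F$ such that, along every sequence with $S(M)=o(t)$,*

$$R(f_0,M)\le(1+\epsilon+o(1))S(M)+o(1).$$

*Proof* The function $d_*$ is continuous and $y-d_*(y)\to0$ at infinity. We can therefore choose $f_0\in\mathcal F$ and $\delta>0$ so that $d(y)=y-f_0(y)$ vanishes on $[0,y_++3\delta]$ and $\varphi\le(1+\epsilon)r$. All losses below are at most $m_2(\|Z\|+C)^2$. By Gaussian concentration, we may restrict to the event $\|Z\|\le y_++\delta$ at a cost of $o(1)$. On this event, $f_0(Z)=Z$.

Fix $0<\lambda<\min\{\delta,(TQ)^{1/4}\}$. Let $M_\lambda$ and $M_\delta$ retain the singular values of $M$ that exceed $\lambda$ and $\delta$. Their ranks $k_\lambda$ and $k_\delta$ are $O(S(M))$. Put $Y_\lambda=M_\lambda+Z$.

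By Weyl's inequality, $d(Y)$ and $d(Y_\lambda)$ have rank at most $k_\delta$. So the matrices $d(Y)-M_\delta$ and $d(Y_\lambda)-M_\delta$ have rank at most $2k_\delta$. Their operator norms are bounded, and their difference has operator norm at most $C\lambda$. Expanding both losses about $M_\delta$ gives

$$|d(Y)-M|^2\le|d(Y_\lambda)-M_\lambda|^2+|M-M_\lambda|^2+C\lambda k_\delta, \tag{30}$$

with $C$ independent of $\lambda$. The middle term is $\sum_{w_j\le\lambda^2}r(w_j)$. The first is $|f_0(Y_\lambda)-f_0(Z)|^2$. Since $\lambda$ is arbitrarily small, it suffices to prove that

$$\mathrm E|f_0(Y_\lambda)-f_0(Z)|^2=\sum_{w_j>\lambda^2}\varphi(w_j)+o(k_\lambda). \tag{31}$$

For a matrix $A$, write $A^\sharp=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$. Then $M_\lambda^\sharp=W\Lambda W'$, where $W$ has $2k_\lambda=o(t)$ orthonormal columns, formed from the left and right singular vectors, and $\Lambda=\bigoplus_j\sqrt{w_j}\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For nonreal $z$, let $G(z)=(z-Z^\sharp)^{-1}$. The resolvent identity gives

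$$\Gamma(z):=(z-Y_\lambda^\sharp)^{-1}-G(z)=G(z)W\{\Lambda^{-1}-W'G(z)W\}^{-1}W'G(z).$$

By invariance, $\mathrm EG(z)$ is block diagonal with two scalar blocks. By the Marchenko–Pastur law, these scalars converge. Their limits form a diagonal $2\times2$ matrix $g(z)$ with definite imaginary part. Gaussian concentration, applied on a net of size $\exp\{O(k_\lambda)\}$, shows that

$$\|W'G(z)W-I\otimes g(z)\|\to0\quad\text{in probability}.$$

For $z\ne z'$, the matrix $W'G(z)G(z')W$ is a difference quotient of such matrices, so it has a block diagonal approximation too. Moreover, $\{\Lambda^{-1}-I\otimes g(z)\}^{-1}$ is block diagonal and is bounded uniformly in $\Lambda$. Thus, for a nonrandom function $\Phi$,

$$\operatorname{tr}\Gamma(z)\Gamma(z')=\sum_{w_j>\lambda^2}\Phi(w_j;z,z')+o_P(k_\lambda).$$

The trace is bounded in modulus by $8k_\lambda/|\operatorname{Im}z\operatorname{Im}z'|$. The rank one case shows that the sum obeys the same bound.

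The Helffer–Sjöstrand formula writes $f_0(y)=\int(z-y)^{-1}\omega(dz)$, for an absolutely continuous complex measure $\omega$ with $\int|\operatorname{Im}z|^{-1}|\omega|(dz)<\infty$. Hence

$$2|f_0(Y_\lambda)-f_0(Z)|^2=\iint\operatorname{tr}\Gamma(z)\Gamma(z')\,\omega(dz)\,\omega(dz').$$

Dominated convergence gives (31) with some function in place of $\varphi$. The rank one result (29) identifies that function as $\varphi$. □

### 4.2 Estimated risk and adaptation

Let $\hat\imath$ minimize $\hat R(f_i)+t^{4/5}1\{i\ne0\}$ over $0\le i\le K$. The *adaptive estimator* is

$$\hat M=Y-f_{\hat\imath}(Y). \tag{32}$$

**Theorem 3** *In model (7), let $K\to\infty$ and let the tolerance $\epsilon$ of Lemma 3 tend to zero, both sufficiently slowly. Then, uniformly over all $M$,*

$$\mathrm E|\hat M-M|^2\le(1+o(1))S(M)+o(1).$$

*Proof* First fix $\epsilon$ and $K$. Each $\hat R(f_i)$ has bounded partial derivatives in the $y_j$, so it is $O(\sqrt t)$-Lipschitz in $Y$. Outside an event of exponentially small probability, every $\hat R(f_i)$ is therefore within $t^{3/4}$ of $R(f_i,M)$. In that case, for large $t$,

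$$R(f_{\hat\imath},M)\le R_*:=\min\Big\{R(f_0,M),\ \min_{1\le i\le K}R(f_i,M)+2t^{4/5}\Big\}.$$

Each $|Z-f_i(Y)|$ has variance $O(1/t)$, by the Gaussian Poincaré inequality, and each risk is $O(t)$. Hence

$$(\mathrm E|\hat M-M|^2)^{1/2}\le R_*^{1/2}+o(1) \tag{33}$$

uniformly in $M$. This remains true if $K\to\infty$ slowly.

Consider any sequence of mean matrices. Along a subsequence, $N_t$ converges on $[0,\infty]$ to $N+m\delta_\infty$, and

$$S(M)/t\to\int r\,dN+m(T+Q).$$

If this limit is zero, Lemma 3 applies. Suppose that it is positive.

Delete the rows and columns belonging to $mt+o(t)$ singular values of $M$ that tend to infinity, chosen so that the remaining spectrum converges weakly to $N$. For nonreal $z$, the corresponding diagonal block of $z-Y^\sharp$ has an inverse whose norm tends to zero. The off-diagonal block consists of noise and has bounded norm in probability. By the Schur complement formula, $\nu_t$ converges vaguely to the limit law for $N$ in dimensions $(T-m,Q-m)$.

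The kernels in (11) vanish at infinity, so (14) holds with this limit law. Theorem 2 in the reduced dimensions gives

$$\limsup R_*/t\le TQ-(T-m)(Q-m)+\int r_{T-m,Q-m}\,dN\le m(T+Q)+\int r\,dN.$$

The last step holds because (4) is nondecreasing in $T$ and $Q$. If $m=Q$, the limit law is zero and the same bound follows directly from (14).

In both cases, $R_*\le(1+\epsilon+o(1))S(M)+o(1)$. Since the sequence was arbitrary, (33) gives $\mathrm E|\hat M-M|^2\le(1+2\epsilon)S(M)+\epsilon$ for all $M$ and all large $t$. A diagonal choice of $\epsilon\to0$ completes the proof. □

## 5 Asymptotic theory

### 5.1 The least separable bound

We return to model (1). The lower bound uses sparse two-point spectra, in the way that Donoho and Johnstone (1994) used sparse two-point priors for vectors.

**Theorem 4** *Suppose that (1) and (3) hold and that $\sigma^2$ is known. For $1\le k\le s$, let $g_k:[0,\infty)\to[0,\infty)$ be any function with $g_k(0)=0$. The following statements are equivalent.*

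(a) *$g_k(w)\ge r_{1,\gamma_k}(w)$ for all $k$ and $w$.*

(b) *Some sequence of estimators satisfies, uniformly over all $M$ in the model,*

$$R(\hat M,M)\le(1+o(1))\sum_{k=1}^s\sum_{j=1}^q\tau_k\,g_k(w_{kj}/\tau_k)+o(1). \tag{34}$$

(c) *Some sequence of estimators satisfies (34) uniformly, with the additive remainder replaced by $o(q)$.*

*One sequence of estimators satisfies (34) for all functions obeying (a).*

*Proof* Apply (32) to each canonical component, transform back, and add the results. In component $k$, we have $\{T,Q\}=\{1,\gamma_k\}$. The squared singular values of the signal are $w_{kj}/\tau_k$, and the canonical risk is multiplied by $\tau_k$. Theorem 3 gives (5). So (a) implies (b), which implies (c).

Assume (c), and fix $k$, $w>0$ and a small $\eta>0$. Set every component of $M$ to zero except the $k$th. Draw that component, in canonical form, uniformly from the matrices of rank $\lfloor\eta t_k\rfloor$ whose nonzero singular values all equal $\sqrt w$. The other components and the residuals are independent noise with a known law, so they do not reduce the Bayes risk.

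Under (3), $\tau_kt_k$ is of order $q$. Dividing the assumed bound by $\tau_kt_k$ and using Theorem 1 gives

$$\mathcal R\big((Q-\eta)\delta_0+\eta\delta_w\big)\le\eta\,g_k(w).$$

Let $\eta\downarrow0$. By (22), $g_k(w)\ge r_{1,\gamma_k}(w)$. □

### 5.2 Examples

Because $r_{1,\gamma}$ is nondecreasing in $\gamma$, a constant common to all components is determined by $\gamma=\max_k\gamma_k$.

*Example 1 (Affine shrinkage).* Take $g_k(w)=Cw/(1+w)$. The smallest admissible $C$ is the supremum of $r_{1,\gamma}(w)(1+w)/w$. This ratio is $1+w$ for $w\le\sqrt\gamma$, and for larger $w$ it gives the expression in (6).

- For $\gamma=1$, the ratio is $2+(w-1)/w^2$ on $w\ge1$. Its maximum is $9/4$, at $w=2$.
- For $\gamma\ge2$, the supremum is $1+\gamma$ and is approached as $w\to\infty$. For $\gamma<2$, it exceeds $1+\gamma$ and is attained at a finite signal strength.
- As $\gamma\to0$, the substitution $w=\theta\sqrt\gamma$ gives $C_{\rm sym}(\gamma)=1+(32\gamma/27)^{1/2}+O(\gamma)$.

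*Example 2 (Rank reduction).* Take $g_k(w)=C\min\{w,1\}$. By (4) and (27), $r_{1,\gamma}(w)\le\min\{w,1+\gamma\}$, and $r_{1,\gamma}(w)\to1+\gamma$ as $w\to\infty$. Hence $C_{\rm pro}(\gamma)=1+\gamma$. For small $\gamma$, the unavoidable relative excess is of order $\gamma$ for the projection oracle but of order $\sqrt\gamma$ for the affine oracle.

*Example 3 (Nuclear norm).* For square components, take $g_k(w)=C\sqrt w$. The best constant is $\sup_{x\ge1}(2/x-1/x^3)=(32/27)^{1/2}$. The constant calculated at fixed rank is thus valid and sharp when the rank is unrestricted. This confirms one instance of the conjecture of Gavish and Donoho (2014), with (32) in place of the fixed rank shrinker.

### 5.3 Variance estimation

Theorem 4 remains true for unknown $\sigma^2$ if $n>p$. Only the upper bound needs proof. The least squares variance estimator $\hat\sigma^2$ has at least $q$ degrees of freedom. So $|\hat\sigma/\sigma-1|\le t^{-1/4}$ outside an event of probability $O(\mathrm e^{-c\sqrt t})$. That event contributes $o(1)$ to the risk, because the canonical loss is at most $m_2(\|Z\|+C\hat\sigma/\sigma)^2$.

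Use $\hat\sigma$ in the reduction to (7), and again fix $\epsilon$ and $K$. Off the exceptional event, each estimated risk changes by $O(t^{3/4})$, so the bound $R(f_{\hat\imath},M)\le R_*$ persists. It remains to bound the change in the selected fit.

If $\hat\imath\ne0$, then $R_*\ge t^{4/5}/2$, while the fit changes by $O(t^{1/4})=o(R_*^{1/2})$ in Frobenius norm. If $\hat\imath=0$ and $\|Z\|\le y_++\delta$, then at most $k_\delta$ singular values of the fit change, each by $O(t^{-1/4})$. The change is then $o(S(M)^{1/2})$. Thus (33) holds with an additional term $o(R_*^{1/2}+S(M)^{1/2})$, and the rest of the proof of Theorem 3 is unchanged.

## References

Beran, R. (2008). Estimating a mean matrix: boosting efficiency by multiple affine shrinkage. *Annals of the Institute of Statistical Mathematics*, *60*, 843–864.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, *46*, 705–718.

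Bun, J., Allez, R., Bouchaud, J.-P., Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Transactions on Information Theory*, *62*, 7475–7490.

Bunea, F., She, Y., Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, *39*, 1282–1309.

Candès, E. J., Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, *57*, 2342–2359.

Candès, E. J., Sing-Long, C. A., Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing*, *61*, 4643–4657.

Donoho, D. L., Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Annals of Statistics*, *42*, 2413–2440.

Donoho, D. L., Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, *81*, 425–455.

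Dozier, R. B., Silverstein, J. W. (2007a). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis*, *98*, 678–694.

Dozier, R. B., Silverstein, J. W. (2007b). Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. *Journal of Multivariate Analysis*, *98*, 1099–1122.

Gavish, M., Donoho, D. L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Transactions on Information Theory*, *60*, 5040–5053.

Gavish, M., Donoho, D. L. (2017). Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, *63*, 2137–2152.

Huang, J. (2018). Mesoscopic perturbations of large random matrices. *Random Matrices: Theory and Applications*, *7*, 1850004.

Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

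Pourkamali, F., Barbier, J., Macris, N. (2023). Matrix inference in growing rank regimes. arXiv:2306.01412.

Pourkamali, F., Macris, N. (2024). Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.

Shabalin, A. A., Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis*, *118*, 67–76.

Troiani, E., Erba, V., Krzakala, F., Maillard, A., Zdeborová, L. (2022). Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
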